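# Near-optimal polynomial features from gradient samples for models with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a function $u:\mathbb R^d\to\mathbb R$ by a composition $f\circ g$, where $g$ consists of $m$ polynomials of degree at most $k$ and $f$ is any measurable function. We assume that the input is standard Gaussian, that $u$ is $C^1$ and $1$-Lipschitz, and that $k$ is fixed. We solve $k$ symmetric eigenproblems assembled from $\mathrm{poly}(m/\varepsilon)\,d^{k-1}\log^k(2d)$ random gradients of $u$. With high probability, this yields a polynomial space of dimension $\mathrm{poly}(m/\varepsilon)$, independent of $d$, which contains $m$ features whose mean squared error is within $\varepsilon$ of the global optimum. No compositional structure is assumed on $u$, and nothing is assumed on the level sets or the conditioning of $g$. The $\mathrm{poly}(m/\varepsilon)$ selected eigenvectors, used together, also match the best gradient-alignment loss of $m$ polynomials up to $\varepsilon$. An $\varepsilon$-optimal surrogate can be fitted on these eigenvectors from $\exp(\mathrm{poly}(m/\varepsilon))$ further values of $u$. For small fixed $\varepsilon$, no method can guarantee such a surrogate from $o(d^{k-1})$ evaluations of $(u,\nabla u)$.

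## 1 Introduction

A surrogate for an expensive model $u$ with many uncertain parameters $X\in\mathbb R^d$ is often built in two steps. One extracts a few features $g(X)\in\mathbb R^m$, and one then regresses $u(X)$ on them. The quality of the feature map is measured by
$$\mathcal E(g)=\min_{f\text{ measurable}}\mathbb E\big[(u(X)-f\circ g(X))^2\big].$$

For *linear* features and Gaussian inputs, the active subspace method [4, 22] gives a satisfactory answer. The leading eigenvectors of $\mathbb E[\nabla u(X)\nabla u(X)^T]$ can be estimated from gradient samples, and the remaining eigenvalues bound $\mathcal E$. The same matrix leads to algorithms that compete with the best function of a few linear forms, even when the target is not such a function [6, 18].

For *nonlinear* features, Bigoni, Marzouk, Prieur and Zahm [2] proposed to minimize, over polynomial maps, the loss
$$J(g)=\mathbb E\big[\|\nabla u(X)-\Pi_{\mathrm{range}(\nabla g(X)^T)}\nabla u(X)\|^2\big],$$
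where $\Pi$ denotes an orthogonal projector. They proved $\mathcal E(g)\le\mathbb C\,J(g)$ when $\nabla g$ has full rank and the level sets of $g$ satisfy Poincaré inequalities with a common constant $\mathbb C$. Three difficulties remain. The constant $\mathbb C$ can be infinite, already for quadratic features. The loss is not convex. Finally, a small polynomial space has to be chosen among about $d^k$ basis functions, and the greedy choice in [2] has no guarantee. Diffeomorphism-based features [20] have connected level sets, but this does not bound $\mathbb C$. Quadratic surrogates for $J$ [15, 16] lead to eigenproblems, but they control $\mathcal E$ only through $\mathbb C$.

Polynomial features also appear in learning theory, for hierarchical polynomials [21], compositional targets [17] and intersections of quadratic threshold functions [7]. Those results concern particular classes of targets. To our knowledge, for $k\ge2$ no method of cost $d^{O(k)}$ was known to approach $\inf_g\mathcal E(g)$ for a general Lipschitz model.

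### 1.1 Contribution

We extend the active subspace method to every fixed degree $k$, for standard Gaussian $X$ and $1$-Lipschitz $u\in C^1$. Our algorithm solves one eigenproblem per degree and keeps $\mathrm{poly}(m/\varepsilon)$ eigenvectors. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and let $\mathcal S\subseteq\mathcal P_k$ be spanned by the products of these eigenvectors that have degree at most $k$. We prove that, with high probability,
$$\inf_{g\in\mathcal S^m}\mathcal E(g)\le\inf_{g\in\mathcal P_k^m}\mathcal E(g)+\varepsilon .$$
Both sides have the same intermediate dimension and the same degree. Thus the search for polynomial features can be confined to a computable space whose dimension is bounded independently of $d$. The number of gradients is of order $d^{k-1}$ up to logarithms, and this exponent is optimal for building a surrogate. The proof does not use the constant $\mathbb C$.

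The theorem asserts that $\mathcal S^m$ *contains* a near-optimal map. The surrogate that we *compute* uses all the selected eigenvectors as features. The exponents in $\mathrm{poly}(m/\varepsilon)$ depend on $k$ and are not optimized.

The proof has two parts. The first shows that, for the purpose of predicting $u$, any measurable function of $m$ polynomials can be replaced by a Lipschitz function of polynomially many normalized polynomials. This is needed because a map such as $(p,\,p^2+\delta q)$ reveals $q$ however small $\delta>0$ is. The second part replaces by independent noise those components of the features that the algorithm has discarded.

We borrow several ideas. Decomposing a Gaussian polynomial into products and nearly Gaussian parts goes back to Kane [10] and to De and Servedio [5]; see also [9]. The Gaussian approximation uses the Malliavin–Stein method [14]. As in the weak regularity lemmas of [8, 13], we obtain better bounds by asking less of the decomposition. Lemmas 4.2 and 4.3 are variants of Kane's relative anticoncentration and mollification arguments [11, 12]. Extracting a low-rank decomposition by differentiating a rational identity is in the spirit of [3]. For linear features, averaging over the discarded directions is used in [6, 18].

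Section 2 presents the algorithm and the results. Section 3 analyzes the eigenproblems, and Sections 4 and 5 contain the two parts of the proof. Section 6 treats the profile function and the lower bound.

## 2 Dimension reduction via eigenproblems

### 2.1 Problem statement

We fix a degree $k\ge1$ and work under the following assumption.

**Assumption 2.1.** $X\sim\mathcal N(0,I_d)$, $u\in C^1(\mathbb R^d;\mathbb R)$, and $\|\nabla u(x)\|\le1$ for all $x$.

Other Lipschitz constants are handled by rescaling $u$. Our benchmarks are
$$\mathcal E_m^*=\inf_{g\in\mathcal P_k^m}\mathcal E(g),\qquad J_m^*=\inf_{g\in\mathcal P_k^m}J(g).$$
We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm sp}$ for the spectral norm, and $\|\cdot\|_s$ for the $L^s$ norm under the Gaussian measure. The rows of a Jacobian are the transposed gradients. The letter $C$ denotes constants that depend only on $k$ and may change from line to line.

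### 2.2 Gaussian calculus

We recall some standard facts; see [14, Chapter 2]. Let $\mathcal H_r\subset L^2$ be the span of the Hermite polynomials of total degree $r$. For a tensor $T$ of order $r$, let $I_r(T)$ be the element of $\mathcal H_r$ whose part of degree $r$ is $\langle T,x^{\otimes r}\rangle$. Then $\|I_r(T)\|_2^2\le r!\,\|T\|^2$, with equality when $T$ is symmetric. We always represent elements of $\mathcal H_r$ by symmetric tensors. For such tensors, $\partial_iI_r(T)=rI_{r-1}(T_i)$, where $T_i$ is the $i$-th slice of $T$, and
$$I_r(T)I_s(S)=\sum_{j=0}^{\min(r,s)}j!\binom rj\binom sj I_{r+s-2j}(T\otimes_jS).\tag{1}$$
Here $\otimes_j$ contracts $j$ pairs of indices. The term $j=0$ is the Wick product $I_r(T)\diamond I_s(S)$. It satisfies
$$a\diamond b=\sum_{\ell\ge0}\frac{(-1)^\ell}{\ell!}\langle\nabla^\ell a,\nabla^\ell b\rangle ,\tag{2}$$
as one checks on the generating functions $\exp(y\cdot x-\|y\|^2/2)$.

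Let $p\in\mathcal H_r$. Let $G$ be a function and $\xi$ a vector field, both $C^1$ with derivatives of polynomial growth. Integration by parts gives
$$r\,\mathbb E[pG]=\mathbb E[\nabla p\cdot\nabla G],\qquad |\mathbb E[\xi\cdot\nabla G]|\le\|G\|_2\big(\|\xi\|_2^2+\|\nabla\xi\|_2^2\big)^{1/2}.\tag{3}$$

Finally, a polynomial of degree $n$ satisfies $\|p\|_s\le(s-1)^{n/2}\|p\|_2$ for $s\ge2$. Consequently the $L^s$ norms, $0<s<\infty$, are equivalent on polynomial maps of bounded degree, with constants independent of all dimensions.

### 2.3 Selecting the features

For $1\le r\le k$, define a quadratic form on $\mathcal H_r$ by
$$Q_r(p)=\sum_{\ell=0}^{r-1}\frac{(-1)^\ell}{\ell!}\,\mathbb E\big[\|\nabla^{\ell+1}p(X)\,\nabla u(X)\|^2\big],\tag{4}$$
where $\nabla u$ is contracted with one index of $\nabla^{\ell+1}p$. Let $\widehat Q_r$ be the same form with the expectation replaced by the average over independent draws $x^{(1)},\dots,x^{(N)}$ of $X$.

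> **Algorithm 1.** Construction of the feature space.
>
> **Data:** $\{x^{(i)},\nabla u(x^{(i)})\}_{i=1}^N$. **Input:** degree $k$, threshold $\lambda>0$.
>
> **For** $r=k,k-1,\dots,1$:
> 1. Define $R_r(p)=\sum_j\mathbb E[\langle\nabla^rp,\nabla^rh_j(X)\rangle^2]$ on $\mathcal H_r$, summing over the features $h_j$ already selected.
> 2. Compute an $L^2$-orthonormal eigenbasis of $\widehat Q_r+R_r$. Select the eigenvectors whose eigenvalue exceeds $\lambda$, and let $V_r$ be their span.
>
> **Output:** the selected features $h=(h_1,\dots,h_M)$, and the space $\mathcal S$ spanned by $1$ and by the products of features that have degree at most $k$.

The forms $R_r$ are explicit and require no model evaluations. For fixed $k$, the cost is polynomial in $N$ and $d^k$. We have $\dim\mathcal S\le(M+1)^k$.

**Remark 2.2 (Active subspaces and the alternating sum).** The matrix of $Q_1$ is $\mathbb E[\nabla u\nabla u^T]$, so for $k=1$ we recover the active subspace method. For $r\ge2$, the term $\ell=0$ in (4) is the mean of the matrix $A(X)$ in [2, Section 3.1]. This term alone is not suitable. For $u(x)=x_1$ it has the eigenvalue $1$ on each of the polynomials $x_1x_j$, $j\ge2$, and the term $\ell=1$ cancels these $d-1$ eigenvalues.

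**Example 2.3 (Isotropic function).** Let $u(x)=\cos\|x\|$ and $p(x)=x^TAx-\operatorname{trace}A$, with $A$ symmetric. Then
$$Q_2(p)=4\,\mathbb E\Big[\sin^2\|X\|\ \frac{(X^TAX)^2-\|AX\|^2}{\|X\|^2}\Big].$$
By rotation invariance, $Q_2$ is scalar on the multiples of $A=I_d$ and on the traceless matrices. The two eigenvalues are of order $1$ and $O(1/d)$, respectively. With exact forms, $k=2$, a small fixed $\lambda$ and large $d$, the algorithm returns the single feature $(\|x\|^2-d)/\sqrt{2d}$.

### 2.4 Main results

**Theorem 2.4.** *For every $k\ge1$ there is a constant $C_k$ with the following property. Let Assumption 2.1 hold, let $\lambda,\beta\in(0,1/2]$, and let*
$$N\ge C_k\,\lambda^{-2}d^{k-1}\log^k(Nd/\beta).\tag{5}$$
*With probability at least $1-\beta$, Algorithm 1 returns $M\le C_k\lambda^{-k-1}$ features, and*
$$\inf_{g\in\mathcal S^m}\mathcal E(g)\le\mathcal E_m^*+\varepsilon,\tag{6}$$
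$$J(h)\le J_m^*+\varepsilon\tag{7}$$
*hold simultaneously for all $m\ge1$ and $\varepsilon\in(0,1/2]$ such that $\lambda\le(\varepsilon/m)^{C_k}$.*

Every element of $\mathcal S$ is a function of $h$, so (6) also gives $\mathcal E(h)\le\mathcal E_m^*+\varepsilon$. The next result shows that this accuracy can be reached with a number of additional evaluations that does not depend on $d$.

**Proposition 2.5.** *There are constants $C_k',C_k''$ such that the following holds under Assumption 2.1, for $m\ge1$ and $\varepsilon,\beta\in(0,1/2]$. Run Algorithm 1 with $\lambda=(\varepsilon/m)^{C_k'}$ and $N$ as in (5). From $\lceil\beta^{-2}\exp((m/\varepsilon)^{C_k''})\rceil$ further independent samples of $(X,u(X))$, one can compute a piecewise constant $\widehat f:\mathbb R^M\to\mathbb R$ such that, with probability at least $1-2\beta$,*
$$\|u-\widehat f\circ h\|_2^2\le\mathcal E_m^*+\varepsilon .$$

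The exponent of $d$ in the total number of evaluations cannot be lowered.

**Proposition 2.6.** *For every $k\ge1$ there is $c_k>0$ such that the following holds for all sufficiently large $d$. Consider any randomized procedure that evaluates $(u,\nabla u)$ at no more than $c_kd^{k-1}$ adaptively chosen points and returns $\widehat u\in L^2$. For some $u$ satisfying Assumption 2.1, we have $\|u-\widehat u\|_2^2>\mathcal E_1^*+c_k$ with probability at least $1/2$.*

## 3 Properties of the selected features

We begin with the sampling error. The proof is in Appendix A.

**Lemma 3.1.** *If (5) holds with $C_k$ large enough, then with probability at least $1-\beta$,*
$$\|\widehat Q_r-Q_r\|_{\rm sp}\le\lambda/2,\qquad 1\le r\le k.\tag{8}$$

From now on we fix a sample that satisfies (8).

**Proposition 3.2.** *We have $M\le C\lambda^{-k-1}$.*

*Proof.* Let $I_{2r-2}(W_{ij})$ be the projection of $\partial_iu\,\partial_ju$ onto $\mathcal H_{2r-2}$. Then $\sum_{i,j}\|W_{ij}\|^2\le\mathbb E\|\nabla u\|^4\le1$. For $p=I_r(T)$, identity (2) gives
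$$Q_r(p)=\sum_{i,j}\mathbb E\big[\partial_iu\,\partial_ju\,(\partial_ip\diamond\partial_jp)\big]=r^2(2r-2)!\sum_{i,j}\langle W_{ij},T_i\otimes T_j\rangle.\tag{9}$$
Hence $Q_r$ has Hilbert–Schmidt norm at most $C$, and at most $C/\lambda^2$ of its eigenvalues exceed $\lambda/4$.

The form $R_r$ is positive semidefinite, with trace at most $C\sum_{s>r}\dim V_s$. Counting its eigenvalues above $\lambda/4$, and using (8) and Weyl's inequalities, we obtain
$$\dim V_r\le C\lambda^{-2}+C\lambda^{-1}\sum_{s>r}\dim V_s .$$
Descending induction on $r$ concludes the proof. ∎

The proofs below add independent standard Gaussian coordinates to $X$. We therefore allow polynomials on $\mathbb R^D$ with $D\ge d$, and keep the notation $X$ and $\mathcal H_r$. The function $u$ and the elements of $V_r$ depend only on the first $d$ coordinates.

For $t=I_r(T)$, we measure the correlation of $t$ with products by
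$$\rho(t)=\sup\big\{|\mathbb E[t\,(a\diamond b)]|:\ 1\le s<r,\ a\in\mathcal H_s,\ b\in\mathcal H_{r-s},\ \|a\|_2,\|b\|_2\le1\big\},$$
with $\rho(t)=0$ if $r=1$. Since $\mathbb E[t\,(I_s(A)\diamond I_{r-s}(B))]=r!\langle T,A\otimes B\rangle$, every reshaping of $T$ as a $D^s\times D^{r-s}$ matrix with $1\le s<r$ has spectral norm at most $\rho(t)$. Thus
$$\|T\otimes_sS\|\le\rho(t)\,\|S\|,\qquad1\le s<r.\tag{10}$$

**Proposition 3.3.** *Let $t\in\mathcal H_r$ be orthogonal to $V_r$, with $\|t\|_2\le1$. Let $\|q\|_2\le1$, where either $q\in\mathcal H_s$ with $1\le s\le r$, or $q\in V_s$ with $s>r$. Then*
$$\|\nabla t\cdot\nabla u\|_2^2+\|\nabla t\cdot\nabla q-r\,\mathbb E[tq]\|_2^2\le C(\lambda+\rho(t)).$$

*Proof.* Write $t=I_r(T)$. The right-hand side of (9) and the form $R_r$ involve only the entries of $T$ with all indices at most $d$. So their values do not change when $t$ is projected onto the polynomials in the first $d$ coordinates. This projection is still orthogonal to $V_r$. The definition of $V_r$ and (8) then give $Q_r(t)+R_r(t)\le3\lambda/2$.

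By (1), the difference $\partial_it\,\partial_jt-\partial_it\diamond\partial_jt$ is a fixed linear combination of the terms $I_{2r-2-2\ell}(T_i\otimes_\ell T_j)$, $1\le\ell<r$. By (10),
$$\sum_{i,j}\|T_i\otimes_\ell T_j\|^2=\|T\otimes_\ell T\|^2\le\rho(t)^2 .$$
With (9) and $\|\nabla u\|\le1$, this shows that $\|\nabla t\cdot\nabla u\|_2^2\le Q_r(t)+C\rho(t)$. Therefore
$$\|\nabla t\cdot\nabla u\|_2^2+R_r(t)\le C(\lambda+\rho(t)).\tag{11}$$

Now write $q=I_s(S)$. By (1), $\nabla t\cdot\nabla q$ is a fixed linear combination of the terms $I_{r+s-2j}(T\otimes_jS)$ with $1\le j\le\min(r,s)$. There are three cases.

- If $j<r$, the term has squared norm at most $C\rho(t)^2\le C\rho(t)$.
- If $j=r=s$, it contributes the constant $\mathbb E[\nabla t\cdot\nabla q]=r\,\mathbb E[tq]$.
- If $j=r<s$, it is a fixed multiple of $\langle\nabla^rt,\nabla^rq\rangle$. Since $q\in V_s$, the Cauchy–Schwarz inequality bounds its squared norm by $CR_r(t)$.

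As $\mathbb E[tq]=0$ for $s\ne r$, the result follows from (11). ∎

## 4 Conditioning a polynomial feature map

### 4.1 Representations

Fix $m\ge1$, $\varepsilon\in(0,1/2]$ and $g\in\mathcal P_k^m$. We write $\mathrm{poly}$ for a bound of the form $(m/\varepsilon)^C$. Such bounds never depend on $d$, $D$, $u$, $g$ or $\lambda$. Since $m/\varepsilon\ge2$, it suffices to prove (6), (7) and Proposition 2.5 with $C\varepsilon$ in place of $\varepsilon$.

We may assume $\mathbb E[u]=0$, so that $\|u\|_2\le1$ and $\|u\|_4\le C$. Truncate the optimal profile $\mathbb E[u\,|\,g]$ at the level $C\varepsilon^{-1/2}$, and approximate it in $L^2$ of the law of $g(X)$ by a smooth function. This gives $f\in C_c^\infty(\mathbb R^m)$ with
$$|f|\le\mathrm{poly},\qquad\|u-f\circ g\|_2^2\le\mathcal E(g)+\varepsilon .$$
We keep this $f$ fixed. We have no quantitative control on its derivatives.

**Definition 4.1.** A *weighted list* is a list $q=(q_1,\dots,q_n)$ of polynomials on $\mathbb R^D$, with weights $r_i\in\{1,\dots,k\}$ such that $\deg q_i\le r_i$. A *representation* is a weighted list together with a map $F:\mathbb R^n\to\mathbb R^2$ of the form
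$$F(z)=\mathbb E\big[\big(f(\Psi(z,Z)),\,f(\Psi(z,Z))^2\big)\big].$$
Here $Z$ is a Gaussian vector independent of $X$, and $\Psi$ is an $\mathbb R^m$-valued polynomial that has degree at most $k$ in $z$ when $z_i$ is given degree $r_i$. With $\omega=(-2u,1)$, the *error* of the representation is
$$\mathbb E\big[(u-f(\Psi(q,Z)))^2\big]=\mathbb E[u^2]+\mathbb E[\omega\cdot F(q)].\tag{12}$$

Every such $F$ is smooth and bounded by $\mathrm{poly}$, and its derivatives have polynomial growth. The form of $F$ is preserved by Gaussian convolution. It is also preserved by *weighted substitutions*, which replace each $z_i$ by a polynomial of weighted degree at most $r_i$ in new variables. We start from $q=g$, with all weights equal to $k$, and $\Psi(z,Z)=z$.

### 4.2 Choosing a basis of features

The next two lemmas involve the degree of a polynomial but not the size of its coefficients. They are proved in Appendix B. In both, $n\ge1$, $0<\eta<1$, and $\vartheta=(C_0n^2/\eta)^2$ for an absolute constant $C_0$.

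**Lemma 4.2.** *Let $P$ be a nonzero polynomial map of degree at most $n$ from $\mathbb R^D$ to a Euclidean space. With probability at least $1-\eta$, we have $\|\nabla^jP(X)\|\le\vartheta^j\|P(X)\|$ for all $j\ge1$.*

**Lemma 4.3.** *Let $\xi=P/\Delta$ be a vector field on $\mathbb R^D$, where $P$ and $\Delta>0$ are polynomial of degree at most $n$. Assume $\mathbb P(\|\xi(X)\|>1)\le\eta$. Then there is a smooth $\chi:\mathbb R^D\to[0,1]$ with $\mathbb P(\chi(X)\ne1)\le2\eta$ such that $\|\chi\xi\|\le4$ and $\|\nabla(\chi\xi)\|\le C\vartheta$ everywhere.*

We now find a basis of the features of highest degree with two properties. Their gradients are quantitatively independent at most points, and the features have bounded norm modulo a few products.

**Proposition 4.4.** *Let $1\le r\le k$ and $0<\eta<1$. Let $v=(w,p)$ be a list of $n$ polynomials with $\deg w_i<r$ and $\deg p_j\le r$. Assume that $\nabla v\nabla v^T\succeq\tau^2I_n$ everywhere, for some $\tau>0$. Then there are a set $E$ with $\mathbb P(X\in E)\ge1-\eta$ and an invertible matrix $A$ such that $p'=Ap$ has the following properties.*

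*(i) For all $x\in E$ and all vectors $c,c'$,*
$$\max_j|c_j|\le2\,\|\nabla w(x)^Tc'+\nabla p'(x)^Tc\|.$$

*(ii) Each component can be written as*
$$p_j'=b_j'+\sum_{l=1}^{n(r-1)}a_{jl}\,a_{jl}'+a_{j0},\tag{13}$$
*where $b_j'\in\mathcal H_r$, $\|b_j'\|_2\le(2n/\eta)^C$, $\deg a_{j0}<r$, and $\deg a_{jl}\le s_l$, $\deg a'_{jl}\le r-s_l$ for some $1\le s_l<r$.*

*Proof.* The orthogonal projector onto $\mathrm{range}(\nabla v^T)$ is $\Pi=P/\Delta$, where $\Delta=\det(\nabla v\nabla v^T)$ and $P$ are polynomial of degree at most $2nk$. We apply Lemma 4.2 to the pair $(P,\Delta)$, whose norm is $\sqrt{n+1}\,\Delta$. This gives a set $E$ of probability at least $1-\eta$ on which $\|\nabla^jP\|$ and $\|\nabla^j\Delta\|$ are at most $(2n/\eta)^C\Delta$ for $j\le k$. Differentiating $\Delta\Pi=P$ repeatedly, we obtain
$$\|\nabla^{r-1}\Pi(x)\|\le(2n/\eta)^C,\qquad x\in E.\tag{14}$$

Let $\mathcal C$ be the set of vectors $c$ such that $\|\nabla w(x)^Tc'+\nabla p(x)^Tc\|\le1$ for some $x\in E$ and some $c'$. This set is bounded by $1/\tau$ and contains a neighborhood of $0$. Among square matrices with rows in $\mathcal C$, choose $A$ with $|\det A|$ at least half of the supremum. By Cramer's rule, every element of $\mathcal C$ is a combination of the rows of $A$ with coefficients in $[-2,2]$. In other words, the rows form a barycentric spanner [1]. By homogeneity, this is (i).

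To prove (ii), let $c$ be a row of $A$, and take $x\in E$ and $c'$ as in the definition of $\mathcal C$. Set $\nu=\nabla v(x)^T(c',c)$, so that $\|\nu\|\le1$. The smooth map $\alpha=(\nabla v\nabla v^T)^{-1}\nabla v\,\nu$ satisfies $\alpha(x)=(c',c)$ and $\Pi\nu=\nabla v^T\alpha$. Hence, for all $y\in\mathbb R^D$,
$$y\cdot\Pi(x+y)\nu=\sum_{i=1}^n\alpha_i(x+y)\ y\cdot\nabla v_i(x+y).$$
Let the superscript $[s]$ denote the homogeneous Taylor term of degree $s$ at $x$. Euler's identity gives $y\cdot\nabla v_i(x+y)=\sum_{s\ge1}s\,v_i^{[s]}(y)$. Comparing the terms of degree $r$, and using $\deg w_i<r$, we get
$$y\cdot\Pi^{[r-1]}(y)\nu=r\,(c\cdot p)^{[r]}(y)+\sum_{i=1}^n\sum_{s=1}^{r-1}s\,v_i^{[s]}(y)\,\alpha_i^{[r-s]}(y).$$
By (14), the left-hand side is $\langle T,y^{\otimes r}\rangle$ with $\|T\|\le(2n/\eta)^C$. It differs from $I_r(T)(y)$ by a polynomial of degree less than $r$. Likewise, $(c\cdot p)^{[r]}(y)$ differs from $(c\cdot p)(y)$ by a polynomial of degree less than $r$. This gives (13) with $b_j'=I_r(T)/r$. ∎

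The bounds do not depend on $\tau$. The factors in (13) may be arbitrarily large, but they have lower degree, so they can be treated by induction.

### 4.3 Smoothing the profile

**Proposition 4.5.** *There is a representation $(q,F)$ with error at most $\mathcal E(g)+C\varepsilon$ such that $q_i\in\mathcal H_{r_i}$ and $\|q_i\|_2\le1$ for all $i$, and such that the length of $q$, $\sup\|\nabla F\|$ and $\sup\|\nabla^2F\|$ are at most $\mathrm{poly}$.*

*Proof.* We proceed through the stages $r=k,\dots,1$. At stage $r$, write $q=(b,w,p)$, where the three parts have weights $>r$, $<r$ and $=r$, respectively. We maintain three properties:

- the length $n$ of $q$ is at most $\mathrm{poly}$;
- each $b_i$ belongs to the space $\mathcal H_s$ given by its weight, and $\|b_i\|_2\le\mathrm{poly}$;
- the first and second derivatives of $F$ in the $b$ variables are uniformly bounded by $\mathrm{poly}$.

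They hold initially because $b$ is empty. If $p$ is empty, there is nothing to do at stage $r$.

*Step 1: change of basis.* Replace $(w,p)$ by $(w,p)+\tau Y$, where $Y$ consists of new Gaussian coordinates. By dominated convergence, the error increases by at most $\varepsilon$ when $\tau>0$ is small enough. Proposition 4.4 now applies. We use it with $\eta=1/\mathrm{poly}$ chosen so that $\sqrt{2\eta}\,\|\omega\|_2\sup\|F\|\le\varepsilon$. We express $F$ in the variables $(b,w,p')$, which does not change the error.

*Step 2: stability under shifts of $p'$.* Fix a vector $z\ne0$ with the same length as $p'$. With $v=(w,p')$, define
$$\xi=\nabla v^T(\nabla v\nabla v^T)^{-1}(0,z),\qquad\text{so that}\qquad\nabla w\,\xi=0,\quad\nabla p'\,\xi=z .$$
At a point of $E$, write $\xi=\nabla w^Tc'+\nabla p'^Tc$. Property (i) gives $\|\xi\|^2=c\cdot z\le2\sqrt n\,\|\xi\|\,\|z\|$. Thus Lemma 4.3 applies to $\xi/(2\sqrt n\|z\|)$, whose numerator and denominator have degree at most $2nk$. It provides a cutoff $\chi$ with $\mathbb P(\chi\ne1)\le2\eta$ and
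$$\|\chi\xi\|+\|\nabla(\chi\xi)\|\le\mathrm{poly}\cdot\|z\|.$$

Let $G_s=\omega\cdot F(b,w,p'+sz)$ for $0\le s\le1$. The chain rule gives
$$\partial_sG_s=\xi\cdot\nabla G_s-(\nabla\omega\,\xi)\cdot F-\omega\cdot(\nabla_bF\,\nabla b\,\xi).$$
Multiply by $\chi$ and take expectations. The first term is bounded using (3). The other two are bounded using $\|\nabla u\|\le1$ and the induction hypothesis. We obtain $|\mathbb E[\chi\,\partial_sG_s]|\le\mathrm{poly}\cdot\|z\|$. The choice of $\eta$ gives $|\mathbb E[(1-\chi)G_s]|\le\varepsilon$. Therefore
$$|\mathbb E[G_1]-\mathbb E[G_0]|\le2\varepsilon+\mathrm{poly}\cdot\|z\|.$$

*Step 3: convolution and substitution.* Average the last bound over $z\sim\mathcal N(0,\sigma^2I)$, with $\sigma=1/\mathrm{poly}$ small enough. It shows that convolving $F$ with this Gaussian in the $p'$ variables increases the error by at most $3\varepsilon$. Derivatives in $p'$ can now be placed on the Gaussian kernel. So all first and second derivatives of the new $F$ in $(b,p')$ are uniformly bounded by $\mathrm{poly}$.

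Finally, substitute (13) for $p'$. We give $b_j',a_{jl},a_{jl}',a_{j0}$ the weights $r,s_l,r-s_l,r-1$, respectively. When $r=1$, the term $a_{j0}$ is a constant and is absorbed into $\Psi$. This weighted substitution leaves the error unchanged. Since $b'$ enters (13) additively, the derivative bounds hold in the variables $(b,b')$. The three properties therefore hold at stage $r-1$.

After stage $1$, only $b$ remains. Rescaling its entries concludes the proof. ∎

## 5 Moving the features into the selected space

### 5.1 Splitting off the discarded part

We need to split a feature into a few products and a remainder that is nearly orthogonal to all products. The remainder must also be nearly orthogonal to the *sum* that has been removed. The following lemma achieves both with polynomial bounds.

**Lemma 5.1.** *Let $\mathcal A$ be a nonempty compact subset of the unit ball of a Euclidean space. Let $p_1,\dots,p_n$ belong to this ball, and let $0<\delta\le1/2$. There are vectors $t_i,e_i$ such that, for all $i,j$,*
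$$\|t_i\|\le1,\qquad\|e_i\|\le\delta,\qquad\sup_{a\in\mathcal A}|\langle a,t_i\rangle|\le\delta,\qquad|\langle t_i,p_j-t_j\rangle|\le\delta,$$
*and $p_i-t_i-e_i$ is a combination of at most $(n/\delta)^C$ elements of $\mathcal A$ with coefficients in $[-1,1]$.*

*Proof.* Let $L=\lceil n/\delta\rceil$ and $\tau=\delta^2/(nL(L+1))$. For $1\le l\le L$, let $\phi_l$ be the continuous function that equals $1$ on $[0,l\tau]$, vanishes on $[(l+1)\tau,\infty)$, and is affine in between. On the compact convex set $\mathcal K=\mathrm{conv}\{aa^T:a\in\mathcal A\}$, define the continuous map
$$B(K)=\sum_{i,l}\phi_l(K)\,p_ip_i^T\,\phi_l(K).$$
The correspondence $K\mapsto\arg\max_{K'\in\mathcal K}\operatorname{trace}(K'B(K))$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $K$. For every $a\in\mathcal A$ we then have
$$\sum_{i,l}\langle a,\phi_l(K)p_i\rangle^2\le\operatorname{trace}(KB(K))\le nL(L+1)\tau=\delta^2,\tag{15}$$
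because $s\,\phi_l(s)^2\le(L+1)\tau$ for all $s\ge0$.

The functions $\phi_l(1-\phi_l)$ are nonnegative and their sum is at most $1$. Hence, for some $l$, the positive semidefinite matrix with entries $\langle p_i,\phi_l(K)(I-\phi_l(K))p_j\rangle$ has trace at most $n/L\le\delta$. Its entries are then bounded by $\delta$ in absolute value. Together with (15), this shows that $t_i=\phi_l(K)p_i$ satisfies the three inequalities involving $t_i$.

Since $1-\phi_l$ vanishes on $[0,\tau]$, we can write $p_i-t_i=Ky_i$ with $\|y_i\|\le1/\tau$. Write $K=\mathbb E[aa^T]$ for a random $a\in\mathcal A$. Then $p_i-t_i$ is the mean of the random vector $\langle a,y_i\rangle a$, whose norm is at most $1/\tau$. We conclude by Maurey's sampling argument. The average of $\lceil(\tau\delta)^{-2}\rceil$ independent copies has mean squared error at most $\delta^2$, so some realization is within $\delta$ of $p_i-t_i$. Its coefficients are at most $\tau\delta^2\le1$ in absolute value. ∎

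We say that a weighted list is *$r$-reduced* if $q_i\in\mathcal H_{r_i}$ and $\|q_i\|_2\le1$ for all $i$, and if $q_i\in V_{r_i}$ whenever $r_i>r$.

**Proposition 5.2.** *Let $1\le r\le k$ and $\lambda\le\delta\le1/2$. Let $q=(w,p)$ be an $r$-reduced list of length $n$, where $p$ collects the entries of weight $r$ and $w$ all the others. There are $t_i,e_i\in\mathcal H_r$ with $\|t_i\|_2\le1$ and $\|e_i\|_2\le\delta$ that have the following properties.*

*(i) Each of the functions*
$$\nabla t_i\cdot\nabla u,\qquad\nabla t_i\cdot\nabla w_j,\qquad\nabla t_i\cdot\nabla(p_j-t_j),\qquad\nabla t_i\cdot\nabla t_j-r\,\mathbb E[t_it_j]$$
*has $L^2$ norm at most $C\sqrt\delta$.*

*(ii) We have $(w,p-t-e)=\Theta(q')$, where $q'$ is $(r-1)$-reduced and $\Theta$ is a weighted substitution of ordinary degree at most $2$. The length of $q'$ and the absolute values of the coefficients of $\Theta$ are at most $(n/\delta)^C$.*

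*Proof.* Let $\pi$ be the orthogonal projector of $\mathcal H_r$ onto the orthogonal complement of $V_r$. Apply Lemma 5.1 in this complement to the vectors $\pi p_i$. For $\mathcal A$, take $0$ and all the vectors $2^{-r}\pi(a\diamond b)$, with $a,b$ as in the definition of $\rho$. These lie in the unit ball because $\|a\diamond b\|_2^2\le\binom rs$. We obtain $t_i\perp V_r$ with $\rho(t_i)\le2^r\delta$ and $|\mathbb E[t_i(p_j-t_j)]|\le\delta$. Proposition 3.3 then gives (i).

Since $I-\pi$ takes its values in $V_r$, we also have
$$p_i-t_i-e_i=v_i+\sum_lc_{il}\,a_{il}\diamond b_{il},\qquad v_i\in V_r,\quad|c_{il}|\le1,$$
with at most $(n/\delta)^C$ terms. In particular $\|v_i\|_2\le(n/\delta)^C$. By (1), the polynomial $\sum_lc_{il}(a_{il}\diamond b_{il}-a_{il}b_{il})$ has degree less than $r$ and norm at most $(n/\delta)^C$. Split it into a constant and components in $\mathcal H_1,\dots,\mathcal H_{r-1}$. Let $q'$ consist of $w$, the $v_i$, the $a_{il}$, the $b_{il}$ and these components, rescaled where necessary to have norm at most $1$. This proves (ii). ∎

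Each $v_i$ counts as a single entry of $q'$. This is why the bounds do not involve $M$ or $\lambda$.

### 5.2 Proof of the error bound (6)

We show, by descending induction on $r=k,\dots,0$, that there is a representation with error at most $\mathcal E(g)+C\varepsilon$, whose list is $r$-reduced and has length at most $\mathrm{poly}$, and which satisfies
$$\|\nabla F(z)\|+\|\nabla^2F(z)\|\le\mathrm{poly}\cdot(1+\|z\|)^C.\tag{16}$$
Proposition 4.5 gives the case $r=k$.

Given such a representation with $r\ge1$, apply Proposition 5.2 with a value of $\delta$ to be chosen. Let $Z'$ be a centered Gaussian vector with covariance $\mathbb E[tt^T]$, independent of $X$ and $Z$. For $0\le\theta\le\pi/2$, set
$$q_\theta=(w,\ p-t+t\cos\theta+Z'\sin\theta),\qquad\varphi(\theta)=\mathbb E[\omega\cdot F(q_\theta)].$$
With all derivatives of $F$ evaluated at $q_\theta$, we have
$$\varphi'(\theta)=\sum_i\mathbb E\big[(Z_i'\cos\theta-t_i\sin\theta)\ \omega\cdot\partial_{p_i}F\big].$$
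We integrate by parts in $Z'$, and we use the first identity in (3) for $t_i$. This yields
$$\begin{aligned}\varphi'(\theta)=-\frac{\sin\theta}{r}\sum_i\mathbb E\Big[&(\nabla\omega\,\nabla t_i)\cdot\partial_{p_i}F+\sum_j(\nabla t_i\cdot\nabla w_j)\ \omega\cdot\partial_{w_j}\partial_{p_i}F\\&+\sum_j\big(\nabla t_i\cdot\nabla(p_j-t_j)\big)\ \omega\cdot\partial_{p_j}\partial_{p_i}F\\&+\cos\theta\sum_j\big(\nabla t_i\cdot\nabla t_j-r\,\mathbb E[t_it_j]\big)\ \omega\cdot\partial_{p_j}\partial_{p_i}F\Big].\end{aligned}$$
Note that $\nabla\omega\,\nabla t_i=(-2\nabla u\cdot\nabla t_i,0)$. So every term contains one of the factors in Proposition 5.2(i). The remaining factor has $L^2$ norm at most $\mathrm{poly}$, by (16), the bound $\|\omega\|_4\le C$ and the equivalence of moments. Hence $|\varphi'|\le\mathrm{poly}\cdot\sqrt\delta$.

In the same way, subtracting $(0,e)$ from $q_{\pi/2}$ changes the expectation by at most $\mathrm{poly}\cdot\delta$. In these two estimates the factor $\mathrm{poly}$ does not depend on $\delta$. We can therefore choose $\delta=1/\mathrm{poly}$ so that
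$$\big|\mathbb E[\omega\cdot F(w,p-t-e+Z')]-\mathbb E[\omega\cdot F(w,p)]\big|\le\varepsilon .$$
The new representation consists of $q'$ and $F'(z)=\mathbb E[F(\Theta(z)+(0,Z'))]$. It satisfies (16) by the chain rule, which completes the induction. The $k$ values of $\delta$ depend only on $k$, $m$ and $\varepsilon$. So the requirement $\lambda\le\delta$ holds at every stage when $C_k$ is large enough.

At $r=0$, every $q_i$ belongs to $V_{r_i}$. By (12), there is a value $\zeta$ of the auxiliary Gaussian vector such that $\tilde g=\Psi(q,\zeta)$ satisfies
$$\|u-f\circ\tilde g\|_2^2\le\mathcal E(g)+C\varepsilon .$$
Since $\Psi$ has weighted degree at most $k$, we have $\tilde g\in\mathcal S^m$. As $g\in\mathcal P_k^m$ was arbitrary, (6) follows. ∎

### 5.3 Proof of the alignment bound (7)

We transform the list as before, but we track coefficients instead of a profile. For a list $q$ and a measurable map $\gamma:\mathbb R^D\to\mathbb R^n$, let
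$$\mathcal J(q,\gamma)=\mathbb E\big[\min(1,\|\nabla u-\nabla q^T\gamma\|^2)\big].$$
For $q=g$ and $\gamma=(\nabla g^T)^+\nabla u$, where $+$ denotes the pseudoinverse, this equals $J(g)$. If $q=\Theta(q')$, then $\gamma'=\nabla\Theta(q')^T\gamma$ gives the same value. Setting $\gamma=0$ on an event increases $\mathcal J$ by at most the probability of that event. It costs nothing where the residual $\nabla u-\nabla q^T\gamma$ has norm at least $1$.

We first follow the stages of Proposition 4.5, maintaining $\|\gamma_b\|\le\mathrm{poly}$. The perturbation by $\tau Y$ costs at most $\varepsilon$ for small $\tau$, by dominated convergence. Apply Proposition 4.4 with $\eta=\varepsilon$. Outside an event of probability $2\varepsilon$, we have $X\in E$ and $\|\nabla b\|\le\mathrm{poly}$. Where, in addition, the residual has norm less than $1$, we get
$$\|\nabla w^T\gamma_w+\nabla p'^T\gamma_{p'}\|\le2+\|\nabla b\|\,\|\gamma_b\|\le\mathrm{poly}.$$
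Proposition 4.4(i) then gives $\|\gamma_{p'}\|\le\mathrm{poly}$. We set $\gamma=0$ elsewhere. After the substitution (13), the coefficient of $b'$ is $\gamma_{p'}$, so the induction continues. It ends, after rescaling, with a $k$-reduced list of length at most $\mathrm{poly}$, with $\|\gamma\|\le\mathrm{poly}$ and $\mathcal J\le J(g)+C\varepsilon$.

Next we apply Proposition 5.2 for $r=k,\dots,1$. Let $y=\nabla u-\nabla w^T\gamma_w-\nabla(p-t)^T\gamma_p$. The current residual is $y-\nabla t^T\gamma_p$, and
$$\|y\|^2\le\|y-\nabla t^T\gamma_p\|^2+2\,|y\cdot\nabla t^T\gamma_p|.$$
By Proposition 5.2(i), the last term has expectation at most $\mathrm{poly}\cdot\sqrt\delta$. Removing $e$ costs at most $\mathrm{poly}\cdot\delta$, because $\min(1,\|\cdot\|^2)$ is $2$-Lipschitz. We choose $\delta=1/\mathrm{poly}$ so that the total cost is at most $\varepsilon$, and we pass to $q'$. The new coefficients are bounded by $\mathrm{poly}\cdot(1+\|q'\|)$. Hence they are bounded by $\mathrm{poly}$ outside an event of probability $\varepsilon$, on which we set them to zero.

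At the end, every entry of $q$ is a linear combination of the $h_j$. Since $\|\nabla u\|\le1$, we conclude that $J(h)\le\mathcal J(q,\gamma)\le J(g)+C\varepsilon$. This proves (7). Together with Lemma 3.1, Proposition 3.2 and Section 5.2, it completes the proof of Theorem 2.4. ∎

## 6 Profile function and number of evaluations

*Proof of Proposition 2.5.* Work on the event (8). With $\lambda=(\varepsilon/m)^{C_k'}$, we have $M\le\mathrm{poly}$. Take $g$ with $\mathcal E(g)\le\mathcal E_m^*+\varepsilon$, and consider the final representation of Section 5.2. Let $F_1$ be the first component of $F$. Jensen's inequality gives $\|u-F_1(q)\|_2^2\le\mathcal E_m^*+C\varepsilon$.

Since the $h_j$ are orthonormal, $q=Ah$ for a matrix $A$ whose rows have norm at most $1$. So the function $y\mapsto F_1(Ay)$ is bounded by $\mathrm{poly}$ and satisfies (16). Partition $[-B,B]^M$ into cubes of side $s$, and take its complement as one more cell. This last cell contains $h(X)$ with probability at most $M/B^2$. For suitable $B,1/s\le\mathrm{poly}$, some function that is constant on the cells therefore has error at most $\mathcal E_m^*+C\varepsilon$. The same then holds for the best such function $f_0$, which is given by the conditional means of $u$. The number of cells is $K\le\exp(\mathrm{poly})$.

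On each cell, let $\widehat f$ be the empirical mean of $u$ over those of $N'$ new samples that fall in it. On empty cells, use the value of $u$ at one more independent sample. This estimator commutes with adding a constant to $u$, so we may still assume $\mathbb E[u]=0$. Suppose that a cell $c$ has probability $\pi_c>0$ and receives $n_c$ samples. The mean squared estimation error on $c$ is at most $\mathbb E[1/\max(n_c,1)]\ \mathbb E[u^2+1\,|\,h\in c]$, and
$$\mathbb E[1/\max(n_c,1)]\le\min\big(1,\,2/(N'\pi_c)\big)\le\sqrt{2/(N'\pi_c)} .$$
Summing with the weights $\pi_c$ and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\,\|\widehat f\circ h-f_0\circ h\|_2^2\le\sqrt{2K/N'}\ \|u^2+1\|_2\le C\sqrt{K/N'} .$$
Take $N'\ge CK/(\beta\varepsilon)^2$. Markov's inequality and the Pythagorean theorem conclude the proof. ∎

*Proof of Proposition 2.6.* Let $n=\lfloor d/k\rfloor$, and let $x_{(1)},\dots,x_{(k)}$ be disjoint blocks of $n$ coordinates. Set
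$$p(x)=n^{-k/2}\langle G,\,x_{(1)}\otimes\dots\otimes x_{(k)}\rangle,$$
where the tensor $G$ has independent standard Gaussian entries. Let $\Omega$ be the event that $|\langle G,y_1\otimes\dots\otimes y_k\rangle|\le C\sqrt n$ for all unit vectors $y_i$. A union bound over $1/(2k)$-nets of the spheres shows that $\mathbb P(\Omega)\to1$ as $d\to\infty$. On $\Omega$, we have $\|\nabla p\|\le L$ on the ball of radius $3\sqrt d$, where $L$ depends only on $k$.

Let $\phi$ be a smooth $1$-Lipschitz radial map from $\mathbb R^d$ into this ball that equals the identity for $\|x\|\le2\sqrt d$. Set $u=p\circ\phi/L$. On $\Omega$, this function satisfies Assumption 2.1. Moreover $\|u-p/L\|_2=o(1)$ uniformly on $\Omega$, because $\mathbb P(\|X\|>2\sqrt d)$ is exponentially small. In particular $\mathcal E_1^*=o(1)$.

An evaluation of $(u,\nabla u)$ at $x$ is determined by $(p,\nabla p)$ at $\phi(x)$, that is, by $d+1$ linear functionals of $G$. For small $c_k$, at most $n^k/2$ such functionals are involved. Condition on them successively, and on the internal randomness of the procedure. Then $\widehat u$ is fixed, while $G$ is a standard Gaussian on an affine subspace of dimension at least $n^k/2$.

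The map $G\mapsto n^{k/2}p$ is an isometry into $L^2$. Hence $n^k\|p-L\widehat u\|_2^2$ stochastically dominates a chi-squared variable with at least $n^k/2$ degrees of freedom. With probability tending to $1$, therefore, $\Omega$ holds and $\|u-\widehat u\|_2\ge1/(2L)-o(1)$. Taking $c_k<1/(8L^2)$ and fixing a suitable $G\in\Omega$ concludes the proof. ∎

## 7 Conclusion

For Gaussian inputs and Lipschitz $C^1$ models, polynomial features of any fixed degree can be selected by eigendecomposition, as linear features are. The selected space is nearly optimal for the reconstruction error itself. Its dimension is polynomial in $m/\varepsilon$ and independent of $d$, and one run of the algorithm serves all intermediate dimensions $m$ in the range allowed by the threshold.

Several questions remain open. The exponents produced by our inductions are large, and we have not tested the method numerically. We do not give an algorithm for extracting the best $m$ features from $\mathcal S$. Finally, the proofs rely on the Gaussian measure. If the input is a known $C^1$ Lipschitz image of a Gaussian vector, as for the uniform measure on a cube, the results apply to features that are polynomial in the Gaussian variables. We do not know whether they hold for polynomials in the original variables.

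## Appendix A. Proof of Lemma 3.1

We use the matrix Bernstein inequality [19, Theorem 1.4]. If $A_1,\dots,A_N$ are independent centered symmetric $K\times K$ matrices with $\|A_i\|_{\rm sp}\le B$ and $\|\mathbb E A_i^2\|_{\rm sp}\le\sigma^2$, then
$$\mathbb P\Big(\Big\|\frac1N\sum_iA_i\Big\|_{\rm sp}\ge s\Big)\le2K\exp\Big(-\frac{Ns^2}{2\sigma^2+2Bs/3}\Big).$$

Fix $0\le\ell<r\le k$. Let $Y(x)$ be the positive semidefinite form $p\mapsto\|\nabla^{\ell+1}p(x)\nabla u(x)\|^2$ on $\mathcal H_r$. For $\|p\|_2=1$, the equivalence of moments gives
$$\mathbb E\big[Y(X)(p)^2\big]\le C.\tag{17}$$
The derivative of $p$ along a fixed vector of norm at most $1$ lies in $\mathcal P_{k-1}$ and has $L^2$ norm at most $\sqrt k$. Expanding it in an orthonormal basis $(\psi_j)$ of $\mathcal P_{k-1}$, we get
$$\|Y(x)\|_{\rm sp}\le\kappa(x):=k\sum_{i=0}^{k-1}\sum_j\|\nabla^i\psi_j(x)\|^2 .$$
The polynomial $\kappa$ is nonnegative, has degree at most $2k-2$, and has mean at most $Cd^{k-1}$. The moment bound in Section 2.2 gives $\mathbb P(\kappa>B)\le\beta/(2N)$ for $B=Cd^{k-1}\log^{k-1}(N/\beta)$.

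Let $Y'=Y\mathbf 1_{\kappa\le B}$. With probability at least $1-\beta/2$, we have $Y'=Y$ at all sample points and for all $(r,\ell)$. By (17) and (5),
$$\|\mathbb EY-\mathbb EY'\|_{\rm sp}\le CN^{-1/2}\le\lambda/(4k).$$
Moreover $0\preceq Y'\preceq BI$, so $\|\mathbb E[Y'^2]\|_{\rm sp}\le B\|\mathbb EY'\|_{\rm sp}\le CB$. We apply Bernstein's inequality with $K\le d^k$ and $s=\lambda/(4k)$. By (5), the sample mean of $Y'$ is within $\lambda/(4k)$ of $\mathbb EY'$, except with probability $\beta/(2k^2)$. A union bound over $(r,\ell)$ and a sum over $\ell$ give (8). ∎

## Appendix B. Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* All constants in this proof are absolute. We first show that
$$\mathbb E\big[(\|\nabla P\|/\|P\|)^{1/2}\big]\le Cn.\tag{18}$$

Suppose that $P$ is scalar, and let $Y$ be an independent copy of $X$. Almost surely, $\varphi(\theta)=P(X\cos\theta+Y\sin\theta)$ is a nonzero trigonometric polynomial of degree at most $n$. Factor $e^{in\theta}\varphi(\theta)$ as a polynomial in $e^{i\theta}$, with at most $2n$ roots $\zeta_j$. Then
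$$|\varphi'/\varphi|^{1/2}\le\sqrt n+\sum_j|e^{i\theta}-\zeta_j|^{-1/2},$$
so the integral of the left-hand side over a period is at most $Cn$. For each $\theta$, the ratio $\varphi'(\theta)/\varphi(\theta)$ has the law of $Y\cdot\nabla P(X)/P(X)$. Integrating in $Y$ gives (18).

If $P$ is vector-valued, we apply the scalar case to $G\cdot P$, where $G$ is an independent standard Gaussian vector. At a point where $P\ne0$, the Cauchy–Schwarz inequality and the equivalence of moments give
$$\mathbb E_G\Big[\Big(\frac{\|\nabla P^TG\|}{|G\cdot P|}\Big)^{1/2}\Big]\ge\frac{\big(\mathbb E_G\|\nabla P^TG\|^{1/4}\big)^2}{\mathbb E_G|G\cdot P|^{1/2}}\ge\frac1C\Big(\frac{\|\nabla P\|}{\|P\|}\Big)^{1/2}.$$
This proves (18) in general.

Markov's inequality now gives $\mathbb P(\|\nabla P\|>\vartheta\|P\|)\le Cn/\sqrt\vartheta\le\eta/n$. We apply this to the nonzero maps among $P,\nabla P,\dots,\nabla^{n-1}P$ and take a union bound. ∎

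*Proof of Lemma 4.3.* Let $U=(P,\Delta)$, and define the smooth positive function
$$W=\Big(\sum_{j\ge0}(2\vartheta)^{-2j}\|\nabla^jU\|^2\Big)^{1/2}.$$
It is the norm of the polynomial map $((2\vartheta)^{-j}\nabla^jU)_{j\ge0}$, whose derivative has norm at most $2\vartheta W$. Thus, everywhere,
$$\|U\|\le W,\qquad\|\nabla U\|\le2\vartheta W,\qquad\|\nabla W\|\le2\vartheta W .$$
Set $\chi=\chi_0(\Delta/W)$, where $\chi_0:\mathbb R\to[0,1]$ is a fixed smooth function that vanishes below $1/4$ and equals $1$ above $1/2$. Then $\|\nabla\chi\|\le C\vartheta$. On the support of $\chi$ we have $W\le4\Delta$, so
$$\|\xi\|\le4,\qquad\|\nabla\xi\|\le\frac{\|\nabla P\|}{\Delta}+\frac{\|P\|\,\|\nabla\Delta\|}{\Delta^2}\le40\,\vartheta .$$
This gives the two uniform bounds.

Finally, with probability at least $1-2\eta$, the conclusion of Lemma 4.2 holds for $U$ and $\|\xi\|\le1$. On this event $W^2\le\frac43\|U\|^2\le\frac83\Delta^2$, and therefore $\chi=1$. ∎
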